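# A Sharp Limit on Linearizing the Neurons of Wide Randomly Initialized ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a deep ReLU net with Kaiming initialization, most neurons are on for nearly all samples or off for nearly all samples. This suggests replacing them by affine units. We determine how many must stay nonlinear, for Gaussian inputs and in the limit where the width $n$ goes to infinity before the depth $L$. Of the $nL$ ReLUs, $(4\sqrt\pi+o(1))\,n(\ln L)^{3/2}$ are necessary and sufficient to explain any fixed fraction in $(0,1)$ of the output's sample variance. We also find the limiting error throughout the critical window. The lower bound covers every approximator that applies the original weight matrices, uses a bounded number of uniformly Lipschitz operations, and stores $o(n^2)$ further bits about the weights. If the biases instead center every pre-activation, only $O(n)$ of the ReLUs can be spared, whatever the depth.

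## 1 Introduction

The initialization of He et al. (2015) preserves the total variance of pre-activations in a ReLU net. Luther and Seung (2019) showed that the variance over samples nevertheless decays with depth, so that a typical deep pre-activation stays close to a large sample mean. They concluded that most deep neurons act as linear units or are absent, and that the higher layers are nearly linear. They contrasted this with the highly nonlinear regime obtained by centering each pre-activation.

Neurons of almost constant sign were also observed by Balduzzi et al. (2017) and Philipp et al. (2017). Labatie (2019) proved, under a moment assumption, that when sensitivity stops growing geometrically each additional layer becomes well approximated by a linear map. These statements concern one layer at a time. They do not say whether many layers can be linearized together, since the errors accumulate while the signal shrinks. For trained nets, minimizing the number of ReLUs has been studied empirically because it dominates the cost of private inference (Jha et al., 2021; Cho et al., 2022). We know of no earlier determination of this number for deep random nets.

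This paper finds exactly how far the nearly linear description can be taken, for wide nets with Gaussian inputs. We measure error relative to the sample variance of the output, since a constant already has small absolute error. With a budget of

$$4\sqrt\pi\;n\left[\ln\frac{aL}{\ln L}\right]^{3/2}$$

nonlinear units, the smallest relative squared error tends to $(1+\omega a)^{-2}$, for an explicit constant $\omega\approx1.0025$. Only $O(n\ln L)$ neurons take each sign on a fixed positive fraction of samples. Keeping only these therefore loses essentially all of the signal.

The lower bound allows much more than selecting neurons. The approximator may reuse the weight matrices in any order, share nonlinear units among neurons, and retune all gains and biases. It may not retrain dense matrices. The key step is to show that, in the wide limit, each nonlinear unit amounts to one linear measurement of a Gaussian vector, and that the best measurements are single neurons.

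The same calculation shows that centered nets can spare almost no ReLUs. We also construct biases for which *every* neuron has almost constant sign, and yet order $nL$ nonlinear units are needed to explain most of the variance.

## 2 Background and Definitions

Let the input be $x\sim\mathcal N(0,I_n)$, and let $W^0,\dots,W^L$ be independent $n\times n$ matrices with IID $\mathcal N(0,1/n)$ entries. The network is

$$u^0=W^0x+b^0,\qquad u^{l+1}=W^{l+1}\phi(u^l)+b^{l+1},\qquad \phi(u)=\sqrt2\max(u,0).\tag{1}$$

Its output is $u^L$, and it contains $nL$ ReLUs. By homogeneity, rescaling the pre-activations of each layer only multiplies the output by a constant, so we omit such scales.

We write $\langle\cdot\rangle$ for the average over samples in a fixed network and $\mathbb E$ for the average over all randomness. Inner products and norms are normalized:

$$(a,b)=\frac1n\sum_ia_ib_i,\qquad |a|^2=(a,a),\qquad \|v\|^2=\langle|v(x)|^2\rangle .$$

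Throughout, $Z$ is a standard Gaussian and $\Phi$ is its distribution function.

### 2.1 Nonlinear Variance of a Neuron

Let $a_k(t)$ be the coefficients of $\phi(t+Z)$ in the orthonormal Hermite basis. Integration by parts gives $a_1(t)=\sqrt2\,\Phi(t)$. For standard Gaussians $Z,Z'$ with correlation $r\in[0,1]$,

$$H_t(r):=\operatorname{Cov}\big(\phi(t+Z),\phi(t+Z')\big)=2\Phi(t)^2r+\Delta_t(r),\qquad \Delta_t(r):=\sum_{k\ge2}a_k(t)^2r^k .$$

Thus $\Delta(t):=\Delta_t(1)$ is the variance missed by the best affine fit to $\phi(t+Z)$. By Price's formula (Price, 1958), $H_t''(r)$ is twice the density of $(Z,Z')$ at $(-t,-t)$. Hence

$$\Delta_t(r)=\frac1\pi\int_0^r\frac{r-\rho}{\sqrt{1-\rho^2}}\,e^{-t^2/(1+\rho)}\,d\rho .$$

This is even in $t$, decreasing in $|t|$, and increasing and convex in $r$. Laplace's method at $\rho=1$ gives

$$\Delta(t)\sim\frac{4}{\sqrt{2\pi}}\,|t|^{-3}e^{-t^2/2}\qquad(|t|\to\infty).\tag{2}$$

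Bounding the exponential in the integral by $e^{-t^2/2}$, and then using (2), gives

$$\Delta(t)\le e^{-t^2/2},\qquad \Delta(t)-\Delta_t(r)\le(1-r)e^{-t^2/2}\le C(1-r)(1+|t|)^3\Delta(t).\tag{3}$$

### 2.2 Sample Mean and Variance

Let $\mu^l=\langle u^l\rangle$. The biases may depend on the weights. We assume that, as $n\to\infty$, the empirical law of the entries of $\mu^l$ converges in probability to a deterministic law $\nu_l$, with convergence of second moments. Define

$$s_0=1,\qquad T_l=\mu/\sqrt{s_l}\ \text{ for }\mu\sim\nu_l,\qquad s_{l+1}=s_l\,\mathbb E H_{T_l}(1).\tag{4}$$

We will see that $s_l$ is the limiting sample variance.

*Kaiming initialization* sets $b^l=0$. Let $K(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$ be the ReLU correlation map (Cho and Saul, 2009), and let $c_l=K^l(0)$. Given the earlier layers, $\mu^{l+1}$ has IID centered Gaussian entries with variance $|\langle\phi(u^l)\rangle|^2$. This variance is the average inner product between the activations of two independent samples. It tends to $c_{l+1}$ by the law of large numbers applied layer by layer. Therefore, as in Luther and Seung (2019),

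$$\nu_l=\mathcal N(0,c_l),\qquad s_l=1-c_l .$$

### 2.3 Approximating Circuits

Fix a constant $M$, which may depend on $L$ but not on $n$. A *circuit* starts from $v_0=x$ and computes at most $M$ further vectors in $\mathbb R^n$, the last being its output. Each is obtained from earlier ones by one of three gates:

- **Weight gate:** $W^lv_i$, for any $l$.
- **Affine gate:** $b+\sum_iA_iv_i$, with $|b|\le M$ and $\|A_i\|_{\rm op}\le M$.
- **Nonlinear gate:** $F(Pv_i)$, where $P$ is an orthogonal projection and $F:\mathbb R^n\to\mathbb R^n$ is $M$-Lipschitz with $F(0)=0$.

The *cost* is the sum of the ranks of the projections. Applying scalar activations to $m$ coordinates costs $m$.

A class of circuits is *admissible* if it is a deterministic list of $e^{o(n^2)}$ descriptions, each specifying the wiring and all $b,A_i,P,F$. A member of the list may be selected after seeing the weights. After rounding, this covers all choices of neurons to linearize, all bounded slopes and biases, and bounded updates of rank $o(n/\ln n)$ to every $W^l$. Some such restriction is needed, because one gate $F$ could otherwise contain the whole network.

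## 3 Linearizing the Neurons with the Largest Sample Means Is Optimal

We first find the optimal error at fixed depth. Let $Q_l$ be the quantile function of $|T_l|$. For fractions $f_0,\dots,f_{L-1}\in[0,1]$, define $r_0=1$ and

$$r_{l+1}=\Gamma_l(f_l,r_l),\qquad \Gamma_l(f,r)=\frac{s_l}{s_{l+1}}\left[2r\,\mathbb E\Phi(T_l)^2+\int_0^f\Delta_{Q_l(z)}(r)\,dz\right].\tag{5}$$

The map $\Gamma_l$ is continuous and nondecreasing in both arguments, and $\Gamma_l(1,1)=1$. Put

$$R_L(B)=\max\Big\{r_L:\sum_lf_l\le B\Big\},\qquad \delta_l(r)=s_l\int_{f_l}^1\Delta_{Q_l(z)}(r)\,dz .$$

**Theorem 1.** *In the setting of Section 2, fix $L$ and $B\ge0$ and let $n\to\infty$. Then $\|u^L-\mu^L\|^2\to s_L$ in probability, and the following hold.*

*(a) For every $M$ and every admissible class of circuits of cost at most $Bn$,*

$$\min_v\|v-u^L\|^2\ge s_L\big(1-R_L(B)\big)-o_P(1).$$

*(b) This error is attained by changing only the activations and biases in (1). For a maximizer $(f_l)$, the $\lfloor f_ln\rfloor$ neurons of layer $l$ with smallest $|\mu^l_i|$ receive a smoothed ReLU, and the others become affine.*

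*(c) For Kaiming initialization and any $(f_l)$, the same construction with the retained ReLUs left unsmoothed has squared error at most $\sum_{l<L}\delta_l(1)+o_P(1)$.*

We first reduce to circuits chosen independently of the weights. We then replace the weight gates by Gaussian vectors, which turns the bound into a statement about orthogonal projections.

### 3.1 Selecting the Circuit After Seeing the Weights

Call a circuit *centered* if its weight gates compute $W^l(v_i-\langle v_i\rangle)$ instead of $W^lv_i$.

**Lemma 2.** *Over any admissible class of centered circuits, $\max_v\big|\|v\|^2-\mathbb E|v|^2\big|\to0$ in probability. Moreover, each vector of a fixed centered circuit satisfies $\mathbb E|\langle v_i\rangle-\mathbb Ev_i|^2=O(1/n)$.*

*Proof.* Here $C$ denotes a quantity bounded by a polynomial in the operator norms of the weight matrices. Each $v_i$ is $C$-Lipschitz in $x$ and has $\|v_i\|\le C$. By the Gaussian Poincaré inequality, its covariance matrix over samples has operator norm at most $C^2$. For any matrix $A$, it follows that

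$$\|A(v_i-\langle v_i\rangle)\|\le C\|A\|_F/\sqrt n .$$

Induction over gates now gives, for two sets of weights,

$$\|v_j(W)-v_j(W')\|\le C\|W-W'\|_F/\sqrt n .$$

In terms of the standard Gaussian entries of $\sqrt n\,W$, the Lipschitz constant is $C/n$.

Let $\Omega$ be the convex set on which all operator norms are at most 3. Its complement has exponentially small probability, and the operator norms have bounded moments. Extend $\|v\|^2$ from $\Omega$ by nearest-point projection. This changes its expectation by an exponentially small amount. By Gaussian concentration, the extension deviates from its mean by more than $\eta$ with probability at most $2e^{-c\eta^2n^2}$. A union bound proves the first claim.

The derivative of $\sqrt n\,W\mapsto\langle v_i\rangle$, as a map into $(\mathbb R^n,|\cdot|)$, has norm at most $C/n$ and rank at most $n$. Its squared Hilbert–Schmidt norm is therefore at most $C^2/n$. The Poincaré inequality gives the second claim. ∎

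Every ordinary circuit equals a centered circuit with extra bias vectors $W^l\langle v_i\rangle$, which have bounded norm on $\Omega$. The network itself is the centered circuit

$$u^0=\mu^0+W^0x,\qquad u^{l+1}=\mu^{l+1}+W^{l+1}\big(\phi(u^l)-\langle\phi(u^l)\rangle\big).\tag{6}$$

Round the extra biases and the $\mu^l$ to the grid $n^{-1}\mathbb Z^n$. With probability tending to one, this changes the outputs by $O(1/n)$, and the rounded vectors lie in a fixed set of size $e^{O(n\ln n)}$. Lemma 2 then applies to the class of differences $v-u^L$.

It is therefore enough to study $\mathbb E|v-u^L|^2$ along *deterministic* sequences of centered circuits. In these sequences $u^L$ is given by (6), with deterministic $\mu^l$ whose empirical laws tend to $\nu_l$. We may pass to subsequences freely.

### 3.2 Gaussian Representation

The next step uses the conditioning technique of Bolthausen (2014) and Bayati and Montanari (2011), which Berthier et al. (2020) extended to non-separable Lipschitz maps.

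**Lemma 3.** *Take a deterministic sequence of centered circuits. Along a subsequence there are constants $\alpha_{jk}$ and independent $\mathcal N(0,I_n)$ vectors $\xi_k$, independent of $x$, with the following properties.*

1. *Each weight gate introduces at most one $\xi_k$. The coefficient $\alpha_{jk}$ vanishes unless $\xi_k$ was introduced at or before gate $j$, by a gate using the same matrix.*
2. *Replace the output of each weight gate $j$ by $\sum_k\alpha_{jk}\xi_k$, and call the resulting circuit vectors $v_i^*$. Then $\mathbb E|v_i-v_i^*|^2\to0$.*
3. *If weight gate $j$ has argument $v_i$, let $y_j=v_i^*-\mathbb Ev_i^*$. For gates $j,j'$ using the same matrix, $\mathbb E(y_j,y_{j'})\to\sum_k\alpha_{jk}\alpha_{j'k}$.*

*Proof.* Fix the wiring along a subsequence and use induction over gates. Write $o(1)$ for a vector whose norm tends to zero in probability. Bounded fourth moments will turn this into mean square convergence. Affine and nonlinear gates preserve property 2 because they are Lipschitz.

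For each matrix $W^l$ we maintain orthonormal vectors $q_k$ with $\xi_k=W^lq_k$. Each $q_k$ is a function of $x$ and the earlier $\xi$'s. Up to $o(1)$, it is a fixed linear combination of the $y$'s sent to that matrix.

Suppose gate $j$ uses $W^l$. By Lemma 2 and induction, its centered argument is $y_j+o(1)$. All the $y$'s are centered, uniformly Lipschitz functions of standard Gaussians. Their inner products have variance $O(1/n)$ by the Poincaré inequality, so along a subsequence they converge to constants. Hence

$$y_j=\sum_k\alpha_{jk}q_k+y^\perp+o(1),$$

where $y^\perp$ is the component of $y_j$ orthogonal to the existing $q_k$ of $W^l$, and $|y^\perp|$ converges to a constant.

If this constant is zero, discard $y^\perp$. Otherwise adjoin $q=y^\perp/|y^\perp|$ and $\xi=W^lq$, with that constant as coefficient. (On the negligible event $y^\perp=0$, use any unit vector orthogonal to the $q_k$.) Given $x$ and the earlier $\xi$'s, the restriction of $W^l$ to the orthogonal complement of its earlier $q_k$ still has its original Gaussian law. So $\xi$ is standard Gaussian and independent of the past.

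In both cases $y_j=\sum_k\alpha_{jk}q_k+o(1)$. Multiplying by $W^l$ gives property 2, and taking inner products gives property 3. ∎

### 3.3 Lower Bound: One Measurement per Nonlinear Unit

Apply Lemma 3 to the circuit that runs the approximator first and the network (6) second, and drop the stars. Let $\Xi$ be the standard Gaussian vector formed from $x$ and the $\xi_k$ introduced by the approximator. Write $t^l_i=\mu^l_i/\sqrt{s_l}$.

By property 3, equation (4) and induction on $l$, each entry of $u^l-\mu^l$ has variance $s_l$. This proves the first claim of Theorem 1. We can thus write

$$u^l=\mu^l+\sqrt{s_l}\left(\sqrt{\rho_l}\,g^l+\sqrt{1-\rho_l}\,\zeta^l\right),$$

where $g^l$ and $\zeta^l$ are standard Gaussian vectors, $g^l$ is a combination of the approximator's $\xi_k$ for $W^l$, and $\zeta^l$ is independent of $\Xi$. If $\rho_l=0$, append a fresh $g^l$ to $\Xi$. Different layers use different $\xi_k$, so $g^l_i=w_{l,i}^\top\Xi$ for a Euclidean orthonormal family $(w_{l,i})$.

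The approximator's output is a function of $\Xi$. Its squared error is therefore at least $s_L(1-\rho_L)$, and it remains to bound $\rho_L$.

There is a deterministic subspace $U$ of dimension at most $Bn$ such that every vector of the approximator has the form

$$A\,\Xi+G(P_U\Xi)\tag{7}$$

for some matrix $A$ and function $G$. Indeed, weight gates now output linear functions of $\Xi$, and affine gates preserve the form (7). At a nonlinear gate with projection $P$, enlarge $U$ by the row space of $PA$. This adds at most $\operatorname{rank}P$ dimensions.

Let $\kappa_{l,i}\in[0,1]$ be the squared Euclidean length of $P_Uw_{l,i}$. Bessel's inequality gives

$$\sum_{l,i}\kappa_{l,i}\le\dim U\le Bn .$$

Along a subsequence, $n^{-1}\sum_i\kappa_{l,i}\to f_l$ with $\sum_lf_l\le B$.

Let $\mathcal V$ be the space of square-integrable scalar variables of the form (7). It is the orthogonal sum of all functions of $P_U\Xi$ and the linear functions of $P_{U^\perp}\Xi$. Project $\phi(u^l_i)-\mathbb E\phi(u^l_i)$ onto $\mathcal V$, one Hermite degree at a time.

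- Degree one retains the fraction $\rho_l$ of its variance, because $\mathcal V$ contains all linear functions of $\Xi$.
- A term of degree $k\ge2$ is orthogonal to linear functions, so its projection is its conditional expectation given $P_U\Xi$. This has degree $k$ and retains the fraction $(\kappa_{l,i}\rho_l)^k$.

The squared norm of the projection is therefore

$$s_l\left[2\Phi(t^l_i)^2\rho_l+\Delta_{t^l_i}(\kappa_{l,i}\rho_l)\right]\le s_l\left[2\Phi(t^l_i)^2\rho_l+\kappa_{l,i}\,\Delta_{t^l_i}(\rho_l)\right].\tag{8}$$

For a given sum of the $\kappa_{l,i}$ over $i$, the total of the right side is largest when they are placed on the smallest $|t^l_i|$. Its average over $i$ is thus at most $s_{l+1}\Gamma_l(f_l,\rho_l)+o(1)$.

Put $y=\phi(u^l)-\mathbb E\phi(u^l)$. By the construction in Lemma 3, there is a fixed linear combination $z$ of the approximator's centered arguments to $W^{l+1}$ such that

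$$\mathbb E(y,z)\to s_{l+1}\rho_{l+1},\qquad \mathbb E|z|^2\to s_{l+1}\rho_{l+1}.$$

The coordinates of $z$ lie in $\mathcal V$, so in the first expression $y$ may be replaced by its projection. Cauchy–Schwarz and (8) give

$$\rho_{l+1}\le\Gamma_l(f_l,\rho_l).$$

Since $\rho_0\le1$, monotonicity yields $\rho_L\le r_L\le R_L(B)$. This proves (a).

### 3.4 Construction

Let $\hat u^0=u^0$ and

$$\hat u^{l+1}=\mu^{l+1}+W^{l+1}\big(\hat\phi^l(\hat u^l)-\langle\hat\phi^l(\hat u^l)\rangle\big),$$

where

$$\hat\phi^l_i(u)=\begin{cases}\mathbb E_Z\,\phi\big(u+\sqrt{s_l(1-r_l)}\,Z\big)&\text{if neuron $i$ is retained},\\[2pt] \mathbb E_Z\,\phi\big(\mu^l_i+\sqrt{s_l}\,Z\big)+\sqrt2\,\Phi(t^l_i)(u-\mu^l_i)&\text{otherwise.}\end{cases}$$

The first line is a posterior mean, as in the optimal first-order methods of Celentano et al. (2020). When built from the rounded $\mu^l$, these circuits form an admissible class, so Lemmas 2 and 3 apply.

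Suppose that, in the Gaussian representation, $\hat u^l_i-\mu^l_i$ and $u^l_i-\hat u^l_i$ are independent with variances $s_lr_l$ and $s_l(1-r_l)$. This holds for $l=0$. Then $\hat\phi^l_i(\hat u^l_i)$ is the orthogonal projection of $\phi(u^l_i)$ onto all functions of $\hat u^l_i$ in the first case, and onto affine functions in the second. Its variance equals its covariance with $\phi(u^l_i)$, and the average of either over $i$ tends to $s_{l+1}\Gamma_l(f_l,r_l)$. Property 3 of Lemma 3 carries the supposition to layer $l+1$. This proves (b).

For (c), use $\phi$ at retained neurons, and let $d_l$ be the limiting variance of $u^l_i-\hat u^l_i$. The pair $(u^l_i-\mu^l_i,\hat u^l_i-\mu^l_i)$ is centered Gaussian, with a law that does not depend on $i$. Since $\nu_l$ is symmetric, we may average over the two signs of $\mu^l_i$. A retained neuron then contributes at most

$$\mathbb E\big[(u_+-\hat u_+)^2+(u_--\hat u_-)^2\big]\le d_l .$$

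At a linearized neuron, the residual of the affine fit is orthogonal to $u-\hat u$. Its contribution is

$$s_l\Delta(t)+\big(\Phi(t)^2+\Phi(-t)^2\big)d_l\le s_l\Delta(t)+d_l .$$

Hence $d_{l+1}\le d_l+\delta_l(1)$, which proves (c). ∎

## 4 Wide Kaiming-Initialized Networks Need Order $n(\ln L)^{3/2}$ Nonlinear Units

We now let the depth grow in the wide-limit formula. With $\gamma$ denoting Euler's constant, set

$$B_L(a)=4\sqrt\pi\left[\ln\frac{aL}{\ln L}\right]^{3/2},\qquad \omega=72^{1/4}\,\pi\,e^{(\gamma-5)/2}\approx1.0025 .$$

**Theorem 4.** *For Kaiming initialization and every fixed $a>0$,*

$$\lim_{L\to\infty}\big[1-R_L(B_L(a))\big]=\frac1{(1+\omega a)^2}.$$

*Within the same budget, the construction in Theorem 1(c) can achieve relative squared error at most $(\omega a)^{-2}+o(1)$. In particular, $R_L\big(b(\ln L)^{3/2}\big)$ tends to $0$ for $b<4\sqrt\pi$ and to $1$ for $b>4\sqrt\pi$.*

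### 4.1 Propagation of the Error

Let $S(e)=1-K(1-e)$ and $h=\sqrt2/(3\pi)$. We have $S(0)=0$ and $S'(e)=1-\arccos(1-e)/\pi$. Thus $S$ is increasing and 1-Lipschitz on $[0,1]$, and

$$S(e)=e-2he^{3/2}\big(1+O(e)\big).$$

From $s_{l+1}=S(s_l)$ we get $s_l\to0$ and then

$$s_{l+1}^{-1/2}-s_l^{-1/2}=h+O(1/l),\qquad s_l\sim(hl)^{-2}.\tag{9}$$

This rate is due to Hayou et al. (2019). We use it in the following form. For fixed $b>0$,

$$e\sim s_L/b^2\ \text{ and }\ j\sim L\quad\Longrightarrow\quad S^j(e)\sim s_L/(1+b)^2 .\tag{10}$$

Indeed, $e$ lies between $s_{i+1}$ and $s_i$ for some $i\sim bL$, and $S^j(s_i)=s_{i+j}$.

The definition of $K$ gives $s_{l+1}\Gamma_l(1,r)=K(c_l+s_lr)-c_{l+1}$. In terms of the error $e_l=s_l(1-r_l)$, recursion (5) becomes

$$e_0=0,\qquad e_{l+1}=S(e_l)+\delta_l(r_l).\tag{11}$$

### 4.2 Counting Neurons by Their Nonlinear Variance

Give a neuron in layer $l$ the *score* $\sigma_l=s_l\Delta(T_l)$. Summing over all $l\ge0$, define

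$$N(\lambda)=\sum_l\Pr(\sigma_l>\lambda),\qquad D(\lambda)=\sum_l\mathbb E[\sigma_l;\ \sigma_l\le\lambda].$$

These are the cost of retaining all scores above $\lambda$ and the variance then discarded.

**Lemma 5.** *Let $Y=\frac12\ln(1/\lambda)$. As $\lambda\to0$,*

$$N(\lambda)=4\sqrt\pi\,Y^{3/2}+6\sqrt{\pi Y}\left[-\frac54\ln Y+\frac{5-\gamma}2-\frac14\ln(32\pi)+o(1)\right],$$

*and $D(\lambda)\sim3\lambda\sqrt{\pi Y}$.*

*Proof.* Put $m_l=\sqrt{c_l/s_l}$, so that $T_l$ has the law of $m_lZ$ and $s_l=1/(1+m_l^2)$. Let $\tau(m)\ge0$ solve $\Delta(\tau)=\lambda(1+m^2)$, with $\tau=0$ if there is no solution. Then

$$N(\lambda)=\sum_lp(m_l),\qquad p(m)=\Pr\big(m|Z|<\tau(m)\big).$$

The function $p$ is nonincreasing and is at most $\min(1,C\sqrt Y/m)$. By (9), $m_{l+1}-m_l=h+O(1/l)$. Upper and lower Riemann sums give

$$\left|hN(\lambda)-\int_0^\infty p(m)\,dm\right|\le C+C\sum_{l\ge1}\frac{p(m_l)}l=O(\ln Y).$$

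We split the integral at $m=Y$.

For $m\le Y$, (2) gives $\tau(m)=2\sqrt Y\,(1+O(\ln Y/Y))$. For any constant $\tau$ in this range,

$$\int_0^Y\Pr(m|Z|<\tau)\,dm=\mathbb E\min\left(Y,\frac{\tau}{|Z|}\right)=\tau\sqrt{\frac2\pi}\left[1+\ln\frac Y\tau+\frac{\ln2-\gamma}2+o(1)\right].$$

Here we used $\int_\eta^\infty e^{-z^2/2}\,dz/z=\ln(1/\eta)+(\ln2-\gamma)/2+o(1)$ as $\eta\to0$. Therefore

$$\int_0^Yp=\sqrt{\frac2\pi}\;2\sqrt Y\left[\frac12\ln Y+1-\frac{\ln2+\gamma}2+o(1)\right].\tag{12}$$

For $m>Y$ we have $p(m)=\sqrt{2/\pi}\,\tau(m)/m+O(Y^{3/2}/m^3)$, and the remainder integrates to $o(1)$. Substitute $z=\lambda(1+m^2)$, for which $dm/m=(1+O(Y^{-2}))\,dz/(2z)$. With $\tau_0=\tau(Y)$, Fubini's theorem gives

$$\int_Y^\infty\tau(m)\frac{dm}m=\frac12\int_0^{\tau_0}\ln\frac{\Delta(t)}{\Delta(\tau_0)}\,dt+o(1).$$

By (2), the integrand is $(\tau_0^2-t^2)/2+3\ln(\tau_0/t)$, up to an error whose integral is $o(\tau_0)$. The right side is thus $\tau_0^3/6+3\tau_0/2+o(\tau_0)$. Equation (2) also gives

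$$\frac{\tau_0^2}4=Y-\frac74\ln Y-\frac14\ln(8\pi)+o(1).$$

Consequently

$$\int_Y^\infty p=\sqrt{\frac2\pi}\left\{\frac43Y^{3/2}+2\sqrt Y\left[-\frac74\ln Y-\frac14\ln(8\pi)+\frac32+o(1)\right]\right\}.\tag{13}$$

Adding (12) and (13), and using $h^{-1}\sqrt{2/\pi}=3\sqrt\pi$, proves the expansion of $N$.

Finally,

$$D(\lambda)=\lambda\int_0^1\big[N(\lambda y)-N(\lambda)\big]\,dy .$$

By the expansion, the integrand divided by $3\sqrt{\pi Y}$ tends to $\ln(1/y)$ and is at most $C(1+\ln(1/y))^{3/2}$. Dominated convergence finishes the proof. ∎

Write $\Lambda=\ln L$ and

$$\lambda_a=\frac{s_L}{3\sqrt{\pi\Lambda}\,(\omega a)^2}.$$

For this threshold, $Y=\Lambda+\frac14\ln\Lambda+\ln(\omega a)+\frac14\ln\frac4{9\pi^3}+o(1)$. Substituting into Lemma 5 and using the value of $\omega$, we obtain

$$N(\lambda_a)=B_L(a)+o(\sqrt\Lambda),\qquad D(\lambda_a)\sim\frac{s_L}{(\omega a)^2}.\tag{14}$$

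We also need to know that layers beyond $L_1=\lfloor L/\Lambda\rfloor$ contribute little. By (3) and (9), for $l\ge1$,

$$\Pr(\sigma_l>\lambda)\le \frac Cl\sqrt{\ln_+(s_l/\lambda)} .$$

The sum of these probabilities over $l\ge L_1$ is at most $C(1+\ln_+(s_{L_1}/\lambda))^{3/2}$. Integrate over $0<\lambda<\lambda_a$ and use $s_{L_1}/\lambda_a=O(\Lambda^{5/2})$ to get

$$\sum_{l\ge L_1}\mathbb E\min(\sigma_l,\lambda_a)=O\big(\lambda_a(\ln\Lambda)^{3/2}\big)=o(s_L).\tag{15}$$

### 4.3 The Critical Window

We now prove Theorem 4. Note that $B_L(a)-B_L(a')\sim6\sqrt{\pi\Lambda}\,\ln(a/a')$ for $a\ne a'$.

*Upper bound on the error.* Fix $a'<a$ and retain the neurons with score above $\lambda_{a'}$. By (14), this fits the budget for large $L$, and

$$\sum_{l<L}\delta_l(1)\le D(\lambda_{a'})\sim s_L/(\omega a')^2 .$$

Letting $a'\uparrow a$ proves the claim about Theorem 1(c).

Since $S(e)\le e$, recursion (11) gives $e_{L_1}\le D(\lambda_{a'})$. Since $S$ is increasing and 1-Lipschitz, (15) and (10) then give

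$$e_L\le S^{L-L_1}\big(D(\lambda_{a'})\big)+o(s_L)\sim\frac{s_L}{(1+\omega a')^2}.$$

Again let $a'\uparrow a$.

*Lower bound on the error.* Suppose that, along a sequence of depths, some allocations of cost at most $B_L(a)$ have $e_L\le\theta s_L$ for a fixed $\theta<(1+\omega a)^{-2}$. Choose $a'>a$ with $\theta<(1+\omega a')^{-2}$, and put $\lambda=\lambda_{a'}$.

We first bound the discarded variance from below. For any allocation,

$$\delta_l(1)+\lambda f_l\ge\mathbb E\min(\sigma_l,\lambda).$$

Sum over $l<L_1$. By (14), $N(\lambda)\ge B_L(a)$ for large $L$, so (15) gives

$$\sum_{l<L_1}\delta_l(1)\ge D(\lambda)+\lambda N(\lambda)-\lambda B_L(a)-o(s_L)\ge\frac{(1-o(1))\,s_L}{(\omega a')^2}.\tag{16}$$

Next we show that this variance appears in the error. Recursion (11) gives $e_L\ge S^L(e_l)$ for every $l\le L$. By (10), our supposition therefore forces $e_l\le s_L/(\omega a')^2$ for all $l\le L$, once $L$ is large. In particular, $1-r_l=O(\Lambda^{-2})$ uniformly for $l<L_1$.

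For those layers, (3) gives $\Delta_t(r_l)\ge(1-O(\Lambda^{-1/2}))\Delta(t)$ whenever $|t|\le3\sqrt\Lambda$. Larger values of $|t|$ contribute at most $L^{-9/2}$ per layer. So (16) also holds with $\delta_l(r_l)$ in place of $\delta_l(1)$.

The contraction by $S$ in the first $L_1$ layers removes a total of $O(L_1s_L^{3/2})=o(s_L)$. Hence $e_{L_1}\ge(1-o(1))s_L/(\omega a')^2$. By (10),

$$e_L\ge S^{L-L_1}(e_{L_1})\ge\frac{(1-o(1))\,s_L}{(1+\omega a')^2},$$

which contradicts the choice of $a'$.

The last assertion of the theorem follows from the monotonicity of $R_L$, on letting $a\to0$ or $a\to\infty$. ∎

### 4.4 Qualitative Explanation for the Exponent 3/2

Here is an informal reading of the calculation. A fraction of about $3\sqrt\pi\,t/l$ of the neurons in layer $l$ have a sample mean within $t$ sample standard deviations of zero. For fixed $t$, these add up to order $n\ln L$ neurons.

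However, the signal and a small error propagate differently. The signal variance falls from order $l^{-2}$ to order $L^{-2}$, while an error smaller than $L^{-2}$ reaches the output almost undiminished. A neuron in layer $l$ must therefore be judged against the variance of the *last* layer.

Up to logarithmic factors, the neuron matters when $l^{-2}e^{-t^2/2}>L^{-2}$, or $t<2\sqrt{\ln(L/l)}$. The number of such neurons is about

$$n\sum_{l\le L}\frac{3\sqrt\pi}{l}\cdot2\sqrt{\ln(L/l)}\approx4\sqrt\pi\,n(\ln L)^{3/2}.$$

Most of them take their minority sign on only a polynomially small fraction of samples.

## 5 Centering Makes Almost Every ReLU Necessary

We now keep the same weights and change the biases. Fix $t\ge0$ and put

$$V_t=\tfrac12\big(H_t(1)+H_{-t}(1)\big),\qquad \beta_t=\Delta(t)/V_t .$$

Choose the biases layer by layer so that $\mu^l_i=\pm t\,V_t^{l/2}$, with each sign used by half of the neurons. Then $s_l=V_t^l$ and $T_l=\pm t$. The case $t=0$ is, up to scale, the scale+bias initialization of Luther and Seung (2019) with exact sample means.

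**Theorem 6.** *For these networks and $0\le B\le L$,*

$$R_L(B)\le e^{-\beta_t(L-B)}.$$

*(a) For $t=0$ we have $\beta_0=(\pi-2)/(2\pi-2)$. Thus $R_L(B)\ge1-\varepsilon$ requires $B\ge L-3.76\ln\frac1{1-\varepsilon}$. Conversely, $R_L(L-b)\ge1-\beta_0b$ for $0\le b\le1$.*

*(b) For $L\ge8$, choose $t$ so that $\beta_t=2/L$. Then $s_L=L^{-2+o(1)}$, and in the wide limit each neuron takes its minority sign with probability $\Phi(-t)\sim(\ln L)/L$. Nevertheless, $R_L(B)\le e^{-2(1-B/L)}$.*

*Proof.* By (5) and $\Delta_t(r)\le r\Delta(t)$,

$$r_{l+1}=\frac{(V_t-\Delta(t))\,r_l+f_l\,\Delta_t(r_l)}{V_t}\le r_l\big(1-\beta_t(1-f_l)\big)\le r_l\,e^{-\beta_t(1-f_l)}.$$

Multiplying over layers proves the main bound.

For (a), we have $V_0=1-1/\pi$ and $\Delta(0)=1/2-1/\pi$. The converse follows by taking $f_{L-1}=1-b$ and all other $f_l=1$.

For (b), the required $t$ exists because $\beta_t$ is continuous, starts above $1/4$, and tends to zero. Since $\beta_t$ is always positive, $t\to\infty$ with $L$. Expanding the variance of $(Z+t)_+-(Z+t)_-$ gives

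$$1-V_t=2\,\mathbb E(Z+t)_+\,\mathbb E(Z+t)_-\sim2\Phi(-t).$$

Hence $\Delta(t)\sim2/L$. By (2), $t^2\sim2\ln L$ and $\Phi(-t)\sim t^2\Delta(t)/4\sim(\ln L)/L$. Finally, $s_L=V_t^L=L^{-2+o(1)}$. ∎

## 6 Discussion

The results make the contrast drawn by Luther and Seung quantitative. Within the circuit model, a wide Kaiming-initialized network needs about $4\sqrt\pi(\ln L)^{3/2}$ layers' worth of nonlinear units. A centered network needs $L-O(1)$ layers' worth.

The saving does not follow from neurons having almost constant sign. The network in Theorem 6(b) has that property at every neuron, and its output has the same sample variance exponent as under Kaiming initialization. Yet $o(nL)$ nonlinear units explain at most about $e^{-2}$ of its variance. Kaiming initialization permits linearization because its sample means are spread out, which concentrates the nonlinear variance in a few neurons.

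Our analysis is restricted to random weights and Gaussian inputs, and takes the width to infinity first. The order of limits matters: Matzberger and Prochno (2026) show that fluctuations in length can dominate the distance between two outputs when $\sqrt n\ll L\ll n$. The lower bound also leaves out approximators with freely retrained dense matrices. Whether those can use fewer than order $n(\ln L)^{3/2}$ scalar ReLUs remains open.
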